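# On the Necessity of Local Compactness for Duality Theorems in Infinite Linear Programming Problems

Claude

*Autonomous unpublished manuscript*

## §1. Introduction with problem setting

Nakamura and Yamasaki [11] derived a duality theorem from two hypotheses: the cone of variables is locally compact, and a certain homogeneous system has only the trivial solution. We ask for which cones the second hypothesis alone is enough. If inequality constraints are admitted, local compactness turns out to be necessary in all paired spaces. If only equality constraints are admitted, there are exceptional cones, and we determine exactly which spaces contain them.

Let $(X,Y)$ and $(Z,W)$ be separated dual pairs of real linear spaces, each pairing being written $\langle\ ,\ \rangle$. Topological terms refer to the weak topologies, except where §4 says otherwise. Given closed convex cones $P\subset X$ and $Q\subset Z$, a continuous linear map $A:X\to Z$, and elements $y_0\in Y$, $z_0\in Z$, consider the problems

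(1.1) $\quad M=\inf\{\langle x,y_0\rangle;\ x\in P,\ Ax-z_0\in Q\}$,

(1.2) $\quad M^*=\sup\{\langle z_0,w\rangle;\ w\in Q^+,\ y_0-A^*w\in P^+\}$.

Here $P^+$ and $Q^+$ are the dual cones, and $\inf\emptyset=\infty$. Writing $R^+=[0,\infty)$, put

$$H=\{(Ax-z,\ \langle x,y_0\rangle+r);\ x\in P,\ z\in Q,\ r\in R^+\}.$$

The following condition goes back to Fan [3]:

(F) $\quad$ The only $x\in P$ with $Ax\in Q$ and $\langle x,y_0\rangle\le0$ is $x=0$.

We start from two known results. The first combines Kretschmer's theorem [8], in the form given in [11; Theorem 1.1], with [11; Theorem 3.1]. The second is due to Dieudonné [2]; in it $C_\infty$ denotes the recession cone of $C$.

THEOREM 1.1. (i) *If $H$ is closed and one of $M$, $M^*$ is finite, then $M=M^*$ and the infimum in* (1.1) *is attained.*

(ii) *If $P$ is locally compact and* (F) *holds, then $H$ is closed.*

THEOREM 1.2. *Let $B$ and $C$ be nonempty closed convex sets, one of which is locally compact. If $B_\infty\cap C_\infty=\{0\}$, then $C-B$ is closed.*

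Fan [4] had obtained Theorem 1.1 (ii) with both $P$ and $Q$ locally compact. In [11] the assumption on $Q$ was removed, and an example in $L_2[0,1]\times R$ showed that the assumption on $P$ cannot simply be deleted. This leads to three problems.

(A) For which $P$ does (F) imply that $H$ is closed, whatever the other spaces and data are?

(B) For which $P$ is this so under the restriction $Q=\{0\}$?

(C) For which $C$ in a given space does the conclusion of Theorem 1.2 hold for all $B$ with $B_\infty\cap C_\infty=\{0\}$?

As for (A), every $P$ which is not locally compact carries a problem satisfying (F) with $M=1$ and $M^*=0$ (Theorem 3.1).

Our main result concerns (B). Let $\omega$ be the space of all real sequences with the product topology. We say that a set *contains $\omega$* if it contains a linear subspace isomorphic to $\omega$ as a topological linear space. We prove that $X$ has a cone which answers (B) without being locally compact if and only if $X$ contains $\omega$ (Theorem 3.3). One such cone is

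$$\Gamma=\Big\{x\in\omega;\ x_m\ge0\ \text{ and }\ x_m\ge\sum_{1\le i<k<m}(\sqrt{x_i}-\sqrt{x_k})^2\ \text{ for all } m\ge1\Big\}.$$

The geometric work is done in §2 and applied in §3. Problem (C) is solved for all Fréchet spaces in §4.

The closest earlier result known to us is that of Adly, Ernst and Théra [1], who solved (C) for sets without lines in reflexive Banach spaces. We need neither reflexivity, a norm, nor the absence of lines. Mirkil [10] characterized the finite dimensional cones all of whose linear images are closed. Criteria and examples concerning individual problems can be found in [7] and [13]. Cones with properties related to weak local compactness were studied by Hustad [5], whose text we have not been able to compare with ours. We claim no novelty for the preparatory Lemmas 2.1, 2.2 and 4.1.

## §2. Main results

We say that a closed convex cone $P$ in $X$ has *property* (E) if $A(P)$ is closed for every continuous linear map $A$, from $X$ into any paired space, such that $P\cap A^{-1}(\{0\})=\{0\}$. Locally compact cones have this property [11; Corollary 1 of Theorem 2.1].

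Regard $X$ as a subspace of the algebraic dual $Y^\#$ of $Y$, with the topology of pointwise convergence. Closed bounded subsets of $Y^\#$ are compact. By the bipolar theorem, the closure $\hat P$ of $P$ in $Y^\#$ consists of the linear functionals which are non-negative on $P^+$. We have $\hat P\cap X=P$, and $P$ is complete exactly when $\hat P=P$.

A linear subspace $L$ of $Y$ is called *cofinal* if $P^++L=Y$. This implies $P\cap L^\perp=\{0\}$, where $L^\perp$ is the annihilator of $L$ in $X$. Denote by $\kappa(P)$ the least dimension of a cofinal subspace.

LEMMA 2.1. *If $P$ is complete and $\kappa(P)$ is finite, then $P$ is locally compact.*

PROOF. Let $y_1,\dots,y_n$ span a cofinal subspace. On the set $\{x\in P;\ |\langle x,y_i\rangle|\le r \text{ for all } i\}$ every $y\in Y$ is bounded below, and so is $-y$. This set is thus bounded and closed in $Y^\#$, hence compact. Every point of $P$ has a neighborhood of this form.

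The sufficiency part of the next lemma is a form of Kantorovich's extension theorem for positive functionals.

LEMMA 2.2. *The cone $P$ has property* (E) *if and only if it is complete and every subspace $L$ with $P\cap L^\perp=\{0\}$ is cofinal.*

PROOF. Assume (E). The inclusion $X\to Y^\#$ shows that $P$ is complete. Suppose that $P\cap L^\perp=\{0\}$ and $y\notin P^++L$. Put $W=L+Ry$ and $Z=W^\#$, and let $Ax$ be the restriction of $x$ to $W$. Then $A(P)$ is closed by (E), and its dual cone is $W\cap P^+$. The functional $l+ty\mapsto-t$ $(l\in L)$ is non-negative on $W\cap P^+$, so it equals $Ax$ for some $x\in P$. This $x$ is a nonzero element of $P\cap L^\perp$, a contradiction.

Conversely, assume the two conditions and let $P\cap A^{-1}(\{0\})=\{0\}$. Then $A^*(W)$ is cofinal. For $z$ in the closure of $A(P)$, take a universal net $\{x_\lambda\}$ in $P$ with $Ax_\lambda\to z$. Writing $y$ and $-y$ as elements of $P^++A^*(W)$, we see that $\langle x_\lambda,y\rangle$ is eventually bounded for each $y\in Y$. Hence the net converges to some $x\in\hat P=P$, and $Ax=z$.

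If $P$ is complete and pointed, that is, $P\cap(-P)=\{0\}$, then no nonzero element of $Y^\#$ vanishes on $P^+$. In this case $Y=P^+-P^+$.

LEMMA 2.3. *If $P$ is pointed and has property* (E), *then $\kappa(P)\le\aleph_0$.*

PROOF. Suppose that $\kappa=\kappa(P)$ is uncountable. Let $J$ be a subspace of dimension less than $\kappa$, and let $k\in J\cap P^+$. We first construct a subspace $L'$ of countable dimension such that

(2.1) $\quad L'\cap(P^++J)=\{0\}$, and $\langle x,k\rangle=0$ for all $x\in P\cap L'^\perp$.

By Lemma 2.2, every subspace of dimension less than $\kappa$ is annihilated by a nonzero element of $P$. We can therefore choose $x_n\in P$ and $p_n\in P^+$ $(n\ge0)$ so that $x_n$ annihilates $J,p_0,\dots,p_{n-1}$ and $\langle x_n,p_n\rangle=1$.

Put $v_0=x_0$. Suppose that $v_{n-1}\in P\cap J^\perp$ annihilates $l_1,\dots,l_{n-1}$ and that $\langle v_{n-1},p_0\rangle=1$. Choose $\varepsilon_n>0$ with $c_n=1-\varepsilon_n\langle v_{n-1},p_n\rangle>0$, and define

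$$l_n=p_0-nk-\varepsilon_np_n,\qquad v_n=v_{n-1}+(c_n/\varepsilon_n)x_n.$$

Both $v_{n-1}$ and $x_n$ annihilate $J,l_1,\dots,l_{n-1}$, and

$$\langle v_{n-1},l_n\rangle=c_n>0,\qquad\langle x_n,l_n\rangle=-\varepsilon_n<0.$$

Thus $v_n$ has the properties needed to continue.

Let $L'$ be the span of the $l_n$. A combination $\sum_{i\le n}t_il_i$ with $t_n\ne0$ is negative at $v_{n-1}$ or at $x_n$, so it does not lie in $P^++J$. If $x\in P\cap L'^\perp$, then $0\le n\langle x,k\rangle\le\langle x,p_0\rangle$ for all $n$. This proves (2.1).

Since $Y=P^+-P^+$, some family $\{k_\alpha;\ \alpha<\kappa\}$ in $P^+$ spans a cofinal subspace. By transfinite induction, let $J_\alpha$ be spanned by $k_\alpha$ and the $L_\beta$ with $\beta<\alpha$, and let $L_\alpha$ be the space $L'$ constructed for $J_\alpha$ and $k_\alpha$. This is possible because $\dim J_\alpha\le\max(|\alpha|,\aleph_0)<\kappa$.

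Put $L=\sum_\alpha L_\alpha$. An element of $P\cap L^\perp$ annihilates every $k_\alpha$, so it is zero. Hence $L$ is cofinal by Lemma 2.2. Moreover $L\cap P^+=\{0\}$. Indeed, if a sum of nonzero elements of distinct $L_\alpha$ lay in $P^+$, the term with the largest index would violate (2.1).

For $p\in P^+$, write $-p=p'+l$ with $p'\in P^+$ and $l\in L$. Then $-l\in L\cap P^+$, so that $-p=p'\in P^+$. It follows that $P^+=Y$ and $\kappa=0$, a contradiction.

THEOREM 2.1. *Assume that $P$ has property* (E) *and is not locally compact. Then $P-P$ contains $\omega$, and no element of $Y$ is strictly positive on $P\setminus\{0\}$.*

PROOF. First let $P$ be pointed. By Lemmas 2.1–2.3, $\kappa(P)=\aleph_0$. Let $y_1,y_2,\dots$ span a cofinal subspace. By Lemma 2.2 there is a nonzero $x_n\in P$ annihilating $y_1,\dots,y_n$. Cofinality, applied to $y$ and $-y$, gives

(2.2) $\quad$ for each $y\in Y$, $\ \langle x_n,y\rangle=0$ for all large $n$.

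In particular, no $y$ is strictly positive.

By (2.2), after passing to a subsequence, there are $y_n'\in Y$ with $\langle x_n,y_n'\rangle=1$ and $\langle x_m,y_n'\rangle=0$ for $m>n$. Hence $y\mapsto(\langle x_n,y\rangle)_n$ maps $Y$ onto the space $\varphi$ of finitely supported sequences. Its transpose $t\mapsto\sum t_nx_n$ is an isomorphism of $\omega$ onto a subspace of $Y^\#$. It sends non-negative sequences into $\hat P=P$, so its range lies in $P-P$.

Now let $\Lambda=P\cap(-P)\ne\{0\}$. Only the first assertion needs proof. Being a closed subspace of $Y^\#$, the space $\Lambda$ is a product of lines. If it is infinite dimensional, it contains $\omega$.

Otherwise, let $\pi$ be a continuous projection of $X$ onto $\Lambda$, and put $P_0=P\cap\pi^{-1}(\{0\})$. Then $P\cong\Lambda\times P_0$, so $P_0$ is pointed and not locally compact. If the kernel of $A$ meets $P_0$ only at $0$, then the kernel of $(A,\pi)$ meets $P$ only at $0$. Hence

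$$A(P_0)\times\{0\}=(A,\pi)(P)\cap(Z\times\{0\})$$

is closed. Thus $P_0$ has property (E), and the first case applies to it.

We next show that the situation of Theorem 2.1 occurs for the pointed cone $\Gamma$ of §1. Put

$$\rho_m(x)=\sum_{1\le i<k<m}(\sqrt{x_i}-\sqrt{x_k})^2,$$

$$\Gamma_m=\{x\in\omega;\ x_n\ge0\text{ and }x_n\ge\rho_n(x)\text{ for all }n\le m\}.$$

The function $a+b-2\sqrt{ab}$ is continuous, positively homogeneous and subadditive for $a,b\ge0$. Therefore each $\Gamma_m$ is a closed convex cone, and so is $\Gamma=\bigcap\Gamma_m$. Denote by $o(x)$ the index of the first nonzero coordinate of $x$, with $o(0)=\infty$.

LEMMA 2.4. *If $x\in\Gamma_{m-1}$, $v\in\Gamma_m$ and $o(x)<o(v)\le m$, then $x+tv\in\Gamma_m$ for all large $t$.*

PROOF. We need only verify that $\rho_m(x+tv)\le x_m+tv_m$. If $o(v)=m$, the left side is independent of $t$ and $v_m>0$.

Otherwise put $i=o(x)$ and $k=o(v)$, so that $i<k<m$, $x_i>0$, $v_i=0$ and $v_k>0$. Expanding the term with indices $(i,k)$, and using subadditivity for the others, we obtain

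$$\rho_m(x+tv)\le\rho_m(x)+t\rho_m(v)+2\sqrt{x_ix_k}-2\sqrt{t\,x_iv_k}.$$

Since $\rho_m(v)\le v_m$, the assertion follows.

THEOREM 2.2. *The pointed closed convex cone $\Gamma$ in $\omega$ has property* (E) *and is not locally compact.*

PROOF. For any $n$, the initial segment $x_1=\dots=x_n=0$, $x_{n+1}=1$ extends to an element of $\Gamma$ by the recursion $x_m=\rho_m(x)$. Hence every neighborhood of $0$ contains a half-line of $\Gamma$, and $\Gamma$ is not locally compact.

Since $\omega=\varphi^\#$, the cone $\Gamma$ is complete. Let $L$ be a subspace of $\varphi$ such that $N=L^\perp$ meets $\Gamma$ only at $0$. By Lemma 2.2 it suffices to prove that $L$ is cofinal. We claim that

$$C_m=\{x\in N\cap\Gamma_m;\ o(x)\le m\}$$

is empty for infinitely many $m$. Suppose instead that $C_m\neq\emptyset$ for all $m\ge m_0$, and put $j(m)=\max\{o(x);\ x\in C_m\}$. Let $\pi_m:\omega\to R^m$ be the projection onto the first $m$ coordinates. Membership of $x$ in $\Gamma_m$ depends only on $\pi_mx$.

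First consider the case where $j(m)$ has the same value $j$ for all $m$ in an infinite set $I$. For $m\in I$, the set

$$B_m=\{u\in\pi_m(N)\cap\pi_m(\Gamma_m);\ u_1=\dots=u_{j-1}=0,\ u_j=1\}$$

is nonempty, closed and convex in $R^m$. A nonzero recession direction of $B_m$ would be the image of some $x\in C_m$ with $o(x)>j$, which is impossible. Hence $B_m$ is compact.

Choose $x^{(m)}\in N$ with $\pi_mx^{(m)}\in B_m$. For $m\le m'$ in $I$ we have $\pi_mx^{(m')}\in B_m$, so the $x^{(m)}$ are bounded in each coordinate. A subsequence converges to some $x\in N\cap\Gamma$ with $x_j=1$, a contradiction.

In the remaining case $j(m)\to\infty$. Let $m_1$ be the last index at which $j(m)$ takes its least value, and choose $x^{(m_1)}\in C_{m_1}$ with $o(x^{(m_1)})=j(m_1)$. Suppose that $m>m_1$ and that we have $x^{(m-1)}\in N\cap\Gamma_{m-1}$ with $o(x^{(m-1)})=j(m_1)$. Take $v\in C_m$ with $o(v)=j(m)>j(m_1)$. By Lemma 2.4,

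$$x^{(m)}=x^{(m-1)}+tv\in N\cap\Gamma_m$$

for some $t>0$. This step changes no coordinate with index less than $j(m)$. Hence each coordinate is eventually constant, and the coordinate with index $j(m_1)$ never changes. The limit is a nonzero element of $N\cap\Gamma$, again a contradiction. The claim is proved.

If $C_m=\emptyset$, then $\pi_m(N)\cap\pi_m(\Gamma_m)=\{0\}$. The convex cone $\pi_m(N)^\perp+\pi_m(\Gamma_m)^+$ is then dense in $R^m$, hence equal to $R^m$. Regard $R^m$ as a subspace of $\varphi$. Since $N^\perp=L$, we obtain $R^m\subset L+\Gamma^+$ for infinitely many $m$. Thus $L$ is cofinal.

## §3. The closedness of the set $H$ and duality gaps

We begin with problem (A).

THEOREM 3.1. *Assume that $P$ is not locally compact. Then there is a problem* (1.1) *over $P$, with $Z$ a product of lines and $Q$ its non-negative orthant, such that* (F) *holds, $M=1$, $M^*=0$, and both values are attained.*

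PROOF. We shall choose $x_0\in P$ and $y_0\in Y$ with $\langle x_0,y_0\rangle=1$, and a convex cone $G\subset Y$ containing $0$. The constraints on $x\in P$ will be

(3.1) $\quad\langle x,y_0\rangle\ge0,\qquad\langle x,g\rangle\ge\langle x_0,g\rangle\quad(g\in G)$.

Here $Z$ has one coordinate for each inequality, and $W$ consists of the finitely supported families of multipliers. Problem (1.2) amounts to maximizing $\langle x_0,g\rangle$ subject to

(3.2) $\quad t\ge0,\quad g\in G,\quad(1-t)y_0-g\in P^+$.

The point $x_0$ satisfies (3.1) with value $1$, and $(t,g)=(1,0)$ satisfies (3.2) with value $0$.

Suppose first that $P$ is not complete. Take $\xi\in\hat P\setminus X$ and a nonzero $x_0\in P$. These are linearly independent, so there is $y_0$ with $\langle x_0,y_0\rangle=1$ and $\xi(y_0)=0$. Let $G$ be the kernel of $\xi-x_0$. Its annihilator in $Y^\#$ is the line through $\xi-x_0$, which meets $X$ only at $0$. Hence (F) holds, and $x_0$ is the only solution of (3.1). Applying $\xi$ to (3.2) gives $\langle x_0,g\rangle=\xi(g)\le0$. Thus $M=1$ and $M^*=0$.

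Suppose next that $P$ is complete. By Lemma 2.1, $\kappa=\kappa(P)$ is infinite. Take any $x_0\in P$ and $y_0\in Y$ with $\langle x_0,y_0\rangle=1$, and let $\{e_\alpha;\ \alpha<\kappa\}$ span a cofinal subspace. By induction, let $L_\alpha$ be the span of $y_0$, the $e_\beta$ with $\beta\le\alpha$, and the $u_\beta$ with $\beta<\alpha$. Since $\dim L_\alpha<\kappa$, we can choose $u_\alpha$ with $-u_\alpha\notin P^++L_\alpha$. The set

$$G=\{0\}\cup\{su_\alpha+l;\ \alpha<\kappa,\ s>0,\ l\in L_\alpha\}$$

is a convex cone.

An element of $X$ which is non-negative on $G$ annihilates every $L_\alpha$. Since $\bigcup L_\alpha$ is cofinal, (F) holds. Since $y_0\in L_0$, every solution of (3.1) satisfies $\langle x-x_0,y_0\rangle=0$, and so $M=1$. Finally, (3.2) with $g=su_\alpha+l$ would give $-u_\alpha\in P^++L_\alpha$. Thus (3.2) forces $g=0$, and $M^*=0$.

Together with Theorem 1.1, this gives

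COROLLARY. *The following are equivalent for a closed convex cone $P$:*

(a) *$P$ is locally compact.*

(b) *$H$ is closed for every problem over $P$ satisfying* (F).

(c) *$M=M^*$ for every problem over $P$ satisfying* (F) *in which both values are attained.*

We turn to problem (B). It has the same answer if $Q$ is allowed to be any locally compact cone, as in Fan's setting.

THEOREM 3.2. *The following are equivalent for a closed convex cone $P$:*

(a) *$P$ has property* (E).

(b) *$H$ is closed whenever $Q$ is locally compact and* (F) *holds.*

(c) *$H$ is closed whenever $Q=\{0\}$ and* (F) *holds.*

(d) *$M=M^*$ whenever $Q=\{0\}$,* (F) *holds and $M^*$ is finite.*

PROOF. Assume (a), and let $Q$ be locally compact. Following [11], write $H=T(P)-D$, where $Tx=(Ax,\langle x,y_0\rangle)$ and $D=Q\times(-R^+)$. Condition (F) says that $P\cap T^{-1}(D)=\{0\}$. Hence $T(P)$ is closed by (E), and $T(P)\cap D=\{0\}$. Since $D$ is locally compact, Theorem 1.2 gives (b).

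Clearly (b) implies (c), and (c) implies (d) by Theorem 1.1.

If (a) fails, choose $A$ with $P\cap A^{-1}(\{0\})=\{0\}$ and $z_0\in\overline{A(P)}\setminus A(P)$. Put $y_0=0$ and $Q=\{0\}$. Then (F) holds and $M=\infty$. Every $w$ feasible for (1.2) is non-positive on $A(P)$, hence at $z_0$, and $w=0$ is feasible. Thus $M^*=0$, and (d) fails.

THEOREM 3.3. (i) *Assume that $X$ does not contain $\omega$, or that some element of $Y$ is strictly positive on $P\setminus\{0\}$. Then the conditions of Theorem 3.2 hold if and only if $P$ is locally compact.*

(ii) *If $X$ contains $\omega$, then it contains a pointed closed convex cone which satisfies these conditions and is not locally compact.*

PROOF. Assertion (i) follows from Theorems 1.1, 2.1 and 3.2. For (ii), take the image of $\Gamma$ under an embedding of $\omega$ into $X$. It is complete, hence closed, and it inherits the properties stated in Theorem 2.2.

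REMARK 3.1. A diagonal argument shows that $\omega$ is not a countable union of bounded sets. Hence (i) applies to every normed space with its weak topology, and to the dual of every normed space with its weak* topology.

REMARK 3.2. Over $\Gamma$, condition (F) makes $H$ closed for every system of equations. By Theorem 3.1, it nevertheless permits a finite duality gap for a system of inequalities. The usual introduction of slack variables does not remove this difference, because it replaces $\Gamma$ by $\Gamma\times Q$.

## §4. The converse of Dieudonné's theorem in Fréchet spaces

Until Example 4.1, $X$ is a Fréchet space and $Y$ is its dual, and we write $f(x)$ for $\langle x,f\rangle$. Limits of sequences refer to the Fréchet topology. This topology has the same closed convex sets and the same bounded sets as the weak topology. We shall use James' theorem [6]: a nonempty closed bounded convex subset of a complete locally convex space is weakly compact if every continuous linear functional attains its infimum on it.

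A nonempty closed convex set $B$ is *linearly bounded* if $B_\infty=\{0\}$. For such a set, $b_n\in B$, $0\le t_n\to0$ and $t_nb_n\to v$ imply $v=0$. By taking subsequences of the coefficients, we obtain

(4.1) $\quad\operatorname{conv}(\Phi\cup B)$ is closed for finite $\Phi$, and $R^+(B-a)$ is closed for $a\notin B$.

For a sequence $\{x_n\}$, put $B_n=\overline{\operatorname{conv}}\{x_k;\ k\ge n\}$. We say that the sequence *escapes* if $B_1$ is linearly bounded and $\bigcap B_n=\emptyset$. The following condition is sufficient:

(4.2) $\quad$ Some nonempty $\Delta\subset Y$ separates the points of the closed span of $\{x_n\}$, and for each $g\in\Delta$ there is $h\in Y$ with $h(x_n)/(1+|g(x_n)|)\to\infty$.

Indeed, $h+sg$ is then bounded below on $B_1$ for every real $s$, so $g$ vanishes on $(B_1)_\infty$. Moreover $h(x_n)\to\infty$, which gives $\bigcap B_n=\emptyset$.

The next lemma is a conical analogue of the theorem of Lin, Lin and Troyanski [9] on denting points.

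LEMMA 4.1. *Let $K\ne\{0\}$ be a pointed closed convex cone in a Fréchet space. Assume that $\{x\in K;\ q(x)\le1\}$ is bounded, where $q=|g_1|+\dots+|g_k|$ and the $g_i$ are continuous linear functionals. Then there is a continuous linear functional $e$, positive on $K\setminus\{0\}$, such that $\{x\in K;\ e(x)=1\}$ is bounded.*

PROOF. On $K$, every continuous seminorm is dominated by a multiple of $q$. Fixing the signs of the $g_i$ divides $\Sigma=\{x\in K;\ q(x)=1\}$ into at most $2^k$ convex sets.

Suppose that $0\in\overline{\operatorname{conv}}\,\Sigma$. Group each convex combination according to these sets, and single out the group of largest weight. We obtain $u_n,w_n\in K$ with $u_n+w_n\to0$ and $2^{-k}\le q(u_n)\le1$. We may assume that each $g_i(u_n)$ converges. Then $q(u_n+w_m)\to0$, and hence $u_n+w_m\to0$, as $n,m\to\infty$. Thus $\{u_n\}$ is a Cauchy sequence, and its limit is a nonzero element of $K\cap(-K)$. This is impossible.

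Therefore some continuous linear functional $e$ satisfies $e\ge1$ on $\Sigma$. Then $e\ge q$ on $K$, which proves the lemma.

LEMMA 4.2. *Let $C\ne X$ be a nonempty closed convex set which is not weakly locally compact. Then there are a nonzero $f\in Y$, bounded below on $C$, and an escaping sequence $\{x_n\}$ in $C$ such that $f(x_n)\to\inf_Cf$.*

PROOF. Take continuous seminorms $p_1\le p_2\le\cdots$ such that every continuous seminorm is dominated by one of them. For the first two cases below, fix any nonzero $f\in Y$ bounded below on $C$, and choose $a_n\in C$ with $f(a_n)<\inf_Cf+1/n$.

*Case 1: for every $k$ there is $h_k\in Y$ such that $h_k/(1+p_k)$ is unbounded above on $C$.*

Passing to a subsequence of the seminorms, we may assume that $|f|\le p_1$ and $|h_k|\le p_{k+1}$. For $a,c\in C$ and $0<\delta<1$, the point $a'=a+\delta(c-a)/(1+p_k(c))$ lies in $C$, and

$$p_k(a'-a)\le\delta(1+p_k(a)),\qquad h_k(a')\ge\frac{\delta\,h_k(c)}{1+p_k(c)}-|h_k(a)|.$$

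So we can make $h_k$ arbitrarily large by a move within $C$ which is arbitrarily small for $p_k$.

Starting at $a_n$, make such moves for $k=1,\dots,n$ in turn, to obtain $x_n\in C$ with

$$f(x_n)<\inf_Cf+1/n,\qquad h_k(x_n)>n(1+p_k(x_n))\quad(k\le n).$$

The $k$-th move can preserve the earlier strict inequalities, since $p_k$ dominates $|f|$, $|h_j|$ and $p_j$ for $j<k$. Now (4.2) holds with $\Delta=Y$.

If Case 1 does not occur, there is $p=p_k$ such that every subset of $C$ on which $p$ is bounded is weakly bounded, hence bounded. Two cases remain.

*Case 2: $p$ is unbounded on every nonempty relatively weakly open subset of $C$.*

Put $r_n=1+p_n(a_n)$. We alternately choose points $x_n\in C$ and sets $\Delta_n=\{g_{n1},g_{n2},\dots\}\subset Y$. First choose $x_n$ so that

$$p(x_n)\ge nr_n,\qquad|g_{ji}(x_n-a_n)|<1\quad(i,j<n).$$

Then choose $\Delta_n$ so that, for each $k$ and each rational linear combination $x$ of $x_1,\dots,x_n$, it contains some $g$ with $|g|\le p_k$ and $g(x)=p_k(x)$.

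The set $\Delta=\bigcup\Delta_n$ separates the points of the closed span of $\{x_n\}$. Each $g\in\Delta$ satisfies $|g(x_n)|\le r_n$ for large $n$. Since $\{x_n/r_n\}$ is unbounded, there is $h\in Y$ with $h(x_n)/r_n\to\infty$ along a subsequence. This subsequence satisfies (4.2).

*Case 3: some nonempty relatively weakly open subset of $C$ is bounded.*

After a translation, $0\in C$ and $\{x\in C;\ q(x)\le1\}$ is bounded for some $q=|g_1|+\dots+|g_k|$ with $g_i\in Y$. Since $q$ is a norm on $\Lambda=C_\infty\cap(-C_\infty)$, this space is finite dimensional. For a closed complement $X_0$ of $\Lambda$, we have $C\cong\Lambda\times(C\cap X_0)$. By working in $X_0$ and extending functionals by zero on $\Lambda$, we may assume that $\Lambda=\{0\}$. Then

$$K=\{(tx,t);\ x\in C,\ t>0\}\cup(C_\infty\times\{0\})$$

is a pointed closed convex cone in $X\times R$.

If $(x,t)\in K$ and $t\le1$, then $x\in C$. Lemma 4.1 therefore applies with the seminorm $q(x)+|t|$. It gives $e$, positive on $K\setminus\{0\}$, such that $B=K\cap e^{-1}(\{1\})$ is bounded. These properties persist if we add to $e$ a functional of modulus at most $1/2$ on $B$. So we may assume that $e(b)=1$ for some $b\in X\times\{0\}$.

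The set $B$ is not weakly compact, for otherwise $K$ and $C$ would be weakly locally compact. By James' theorem, some $\psi(x,t)=f(x)+st$ does not attain its infimum on $\overline{\operatorname{conv}}(B\cup\{b\})$. Subtracting a multiple of $e$, we may assume that this infimum is $0$. Then $\psi(b)>0$, so $f\neq0$ and $\inf_B\psi=0$. Also $\psi>0$ on $K\setminus\{0\}$. Hence $f+s>0$ on $C$ and $f>0$ on $C_\infty\setminus\{0\}$, and the nonempty sets $\{x\in C;\ f(x)\le r\}$ are linearly bounded.

If $\inf_Cf$ is not attained, every minimizing sequence escapes. Suppose that it is attained at $a$, and put $\eta=f(a)+s>0$. The points with $t>0$ are dense in $B$, so there are $c_n\in C$ with $e(c_n,1)\ge n^2(f(c_n)+s)$. Put

$$x_n=a+\frac{\eta}{n(f(c_n)+s)}(c_n-a)\in C.$$

Then $f(x_n)\le f(a)+\eta/n$ and $e(x_n,1)\ge n\eta$. Thus $\{x_n\}$ is minimizing and escapes.

We can now answer problem (C).

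THEOREM 4.1. *Let $C$ be a nonempty closed convex set in a Fréchet space $X$.*

(i) *The set $C-B$ is closed for every nonempty closed convex $B\subset X$ with $B_\infty\cap C_\infty=\{0\}$ if and only if $C$ is weakly locally compact or $C=X$.*

(ii) *The set $C-D$ is closed for every closed convex cone $D\subset X$ with $D\cap C_\infty=\{0\}$ if and only if $C$ is weakly locally compact or contains a closed affine hyperplane.*

PROOF. Weak local compactness is sufficient by Theorem 1.2, and the case $C=X$ is trivial. If $C$ contains a closed affine hyperplane, then $C=g^{-1}(I)$ for some $g\in Y$ and some closed interval $I$. Since $g(D)$ is a convex cone in $R$, the set $C-D=g^{-1}(I-g(D))$ is closed.

For necessity, suppose that $C\ne X$ is not weakly locally compact. Take $f$ and $\{x_n\}$ from Lemma 4.2, put $\mu=\inf_Cf$, and choose $u$ with $f(u)=1$. Define

$$\delta_n=f(x_n)-\mu+1/n,\qquad b_n=x_n-\delta_nu,\qquad B_n'=\overline{\operatorname{conv}}\{b_k;\ k\ge n\}.$$

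Then $f(b_n)=\mu-1/n$, and $B_n'\subset B_n-[0,\eta_n]u$, where $\eta_n=\sup_{k\ge n}\delta_k\to0$. In particular, $B=B_1'$ is linearly bounded, and $f\le\mu$ on $B$.

Suppose that $f(b)=\mu$ for some $b\in B$. By (4.1), $B=\operatorname{conv}(\{b_1,\dots,b_{n-1}\}\cup B_n')$, so $b\in B_n'$ for every $n$. Hence $b+\theta_nu\in B_n$ for some $\theta_n\to0$. This gives $b\in\bigcap B_n$, a contradiction. Thus $f<\mu$ on $B$, and $0\notin C-B$. Since $x_n-b_n\to0$, the set $C-B$ is not closed. This proves (i).

If moreover $C$ contains no closed affine hyperplane, take $a\notin C$ with $f(a)=\mu$. The convex cone $D=R^+(B-a)$ is closed by (4.1), and $f<0$ on $D\setminus\{0\}$. Hence $D\cap C_\infty=\{0\}$ and $a\notin C-D$. But $x_n-(b_n-a)\to a$. This proves (ii).

In a separable Banach space, the gap in Theorem 3.1 can be produced by a compact operator into Hilbert space, as in Kretschmer's example [11; Example 3.1].

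THEOREM 4.2. *Let $P$ be a closed convex cone in a separable Banach space $X$, and assume that $P$ is not weakly locally compact. Then there is a problem* (1.1) *over $P$, with $Z=W=\ell_2$, $Q$ the cone of non-negative sequences and $A$ compact, such that* (F) *holds, $M=1$, $M^*=0$, and both values are attained.*

PROOF. Let $X_1$ be the closed span of $P$. Put $C=P$ if $P\ne X_1$. Otherwise let $C$ be a closed half-space of $X_1$ with $0$ on its boundary. Apply Lemma 4.2 to $C$ in $X_1$, and extend the resulting functional to $y_0\in Y$. We obtain an escaping sequence $\{x_n\}_{n\ge1}$ in $P$ with $0\le y_0(x_n)\to0$. Since the span of $C$ is dense in $X_1$, there is $x_0\in P$ with $y_0(x_0)=1$.

The sets $K_n=\operatorname{conv}(\{x_0\}\cup B_n)$ are closed by (4.1), and their intersection is $\{x_0\}$. Indeed, the half-line from $x_0$ through any other common point would meet the sets $B_n$ in a decreasing sequence of nonempty compact segments.

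By separability, each $K_n$ is an intersection of countably many closed half-spaces. List all these half-spaces as $g_i(x)\ge\beta_i$ $(i\ge2)$, and put $g_1=y_0$, $\beta_1=0$. The only solution of the whole system is $x_0$, and each inequality is violated by only finitely many $x_n$. After multiplying the inequalities by positive numbers, we have

$$\|g_i\|+|\beta_i|\le2^{-i},\qquad\beta_i-g_i(x_n)\le2^{-i}\quad\text{for all } i,n.$$

Put $Ax=(g_i(x))_i$ and $z_0=(\beta_i)_i$. Then $A$ is compact. Uniqueness of the solution gives $A^{-1}(Q)=\{0\}$, so (F) holds, and $M=1$ is attained at $x_0$.

By dominated convergence, the negative part of $Ax_n-z_0$ tends to $0$ in $\ell_2$. Hence every $w$ feasible for (1.2) satisfies

$$\langle z_0,w\rangle\le\liminf\langle Ax_n,w\rangle\le\lim y_0(x_n)=0.$$

A positive multiple of the first unit vector is feasible with value $0$. Thus $M^*=0$ is attained.

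Unlike the results of §3, Theorem 4.1 does not extend to all paired spaces.

EXAMPLE 4.1. Let $I$ be uncountable and $i_0\in I$. Let $X$ be the space of countably supported real functions on $I$, paired with the finitely supported ones, and put

$$C=\{x\in X;\ |x(i)|\le x(i_0)\text{ for all }i\in I\}.$$

This cone contains no line. It is not locally compact, since the sets $\{x\in C;\ x(i_0)\le\varepsilon\}$ form a base of closed neighborhoods of $0$ in $C$, and none of them is closed in $R^I$.

Let $B$ be a nonempty closed convex set with $B_\infty\cap C=\{0\}$, and let $z\in\overline{C-B}$. Every point in the closure of a subset of $X$ is the limit of a sequence from that subset [12]. Hence $z=\lim(c_n-b_n)$ with $c_n\in C$ and $b_n\in B$. All these elements lie in $X_0=R^{I_0}$ for some countable $I_0\subset I$ containing $i_0$. The cone $C\cap X_0$ is locally compact, so Theorem 1.2, applied in $X_0$, gives $z\in C-B$. Therefore $C-B$ is closed for every such $B$.
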